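\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hs}{\hat{\sigma}}

\title{A Short Proof that the Easy Stochastic Gradient is Unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Easy Stochastic Gradient of Sornwanee estimates both the value and the gradient of the Bernoulli relaxation of a combinatorial objective from one query. We give a short, self-contained proof that both estimates are unbiased. The estimator and the relaxation are sums of products that match factor by factor, so the theorem follows from the product rule, independence, and one scalar limit. The proof needs no multivariate theorem on exchanging gradient and expectation. It covers noise with atoms, and it does not assume that the weight function is bounded.
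\end{abstract}

\section{Introduction}

Suppose that an objective $Q:\{0,1\}^d\to\R$ is available only through a \textbf{pointwise oracle}. To optimize it by gradient methods, one replaces the binary vector by independent Bernoulli variables with means $x\in(0,1)^d$, and works with
\[
    v(x;Q):=\sum_{y\in\{0,1\}^d}Q(y)P_x(y),
    \qquad
    P_x(y):=\prod_{i=1}^d x_i^{y_i}(1-x_i)^{1-y_i}.
\]
This sum involves all $2^d$ values of $Q$. The \textbf{Easy Stochastic Gradient (ESG)} of \citet{esg} reads only one of them. It encodes each $x_i$ as a real number, adds noise to get a score $Z_i$, and queries the oracle at the key $K=[\mathbf 1_{Z_i\ge0}]_{i=1}^d$. It then differentiates
\[
    V=Q(K)\prod_{i=1}^d f(|Z_i|)
\]
in $x$, treating the answer $Q(K)$ as a constant. The main theorem of that paper, which we call the source, says that for suitable weight $f$, encoding, and noise, the value and the gradient so obtained are unbiased for every $x$ and every $Q$ \citep[Theorem~3.9]{esg}. We reprove it as Theorem~\ref{thm:easy}.

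\paragraph{Where the difficulty lies.}
An identity $\E V=v$ cannot in general be differentiated under the expectation, and here the key jumps as $x$ moves. The source handles this with a multivariate interchange lemma, which it adapts to encoded estimators and then applies to ESG. We instead compute $\E\nabla V$ directly. Each term of it is a product of independent factors, exactly one of which contains $f'$. The only analysis left is to find the mean of that one factor.

\section{Related Work}

The relevant work falls into three groups: (i) the source, (ii) pathwise derivatives in simulation, and (iii) other gradients for discrete variables.

\subsection{The original proof}
The only earlier proof of the theorem that we know is in Appendix~D of \citet{esg}. We keep two of its ingredients: the computation of $\E V$ from independence and symmetry, and the observation that the indicator of a key can be absorbed into factors $f(\pm Z_i)$. The source uses these factors to check the hypotheses of its interchange lemma. We use them to do without that lemma. Appendix~\ref{app:comparison} compares the two arguments.

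\subsection{Pathwise derivatives and perturbation analysis}
Applying dominated convergence to difference quotients is the classical way to justify a pathwise derivative; see \citet{lecuyer}, \citet{glasserman}, and \citet[Chapter~VII]{asmussen}. Step~1 of our proof is an instance of this argument, and we claim no novelty for it. The usual criterion assumes a Lipschitz bound on sample paths. The hypothesis here bounds the derivative only outside a null set that depends on the parameter, so we write the step out in full. Carrying an unbiased value and an unbiased derivative together through a computation is also the principle behind ADEV \citep{adev}.

\subsection{Gradients for discrete variables}
REINFORCE \citep{williams} differentiates the probability of the key and leaves the sample fixed. \citet{tokui} remove the jump in one variable by summing over its values, which takes further evaluations of the objective. Ignoring the jump causes bias, as \citet{notdiff} shows for a surrogate loss in integer programming. ESG removes the jump with a weight that vanishes at the threshold.

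\section{Stochastic Gradient}

We use the terminology of the source. Fix a probability space $(\Omega,\mathcal F,\mathbb P)$. The conditions in the next definition are required for every $x\in(0,1)^d$ and every $Q$, and the null sets may depend on $x$.

\begin{definition}
A function $H(x;\omega,Q)$ is \emph{single-queried} if it almost surely equals $h(x,\omega,Q(K(x;\omega)))$, where neither the function $h$ nor the key $K$ depends on $Q$. A single-queried function is
\begin{enumerate}
    \item a \emph{stochastic gradient function} if $\E H=\nabla_x v$;
    \item a \emph{stochastic evaluation function} if $\E H=v$;
    \item a \emph{gradientable stochastic evaluation function} if $\E H=v$, the gradient $\nabla_xH$ exists almost surely, and $\E\nabla_xH=\nabla_xv$.
\end{enumerate}
\end{definition}

\subsection{Easy Stochastic Gradient}

We identify a distribution on $\R$ with its distribution function. Derivatives are two-sided, including at $0$, as they are in the source.

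\begin{definition}
\label{def:good}
A tuple $(f,\hs,\sigma)$ is \emph{good} if the following hold, where $\epsilon\sim\sigma$.
\begin{enumerate}
    \item[(T1)] The distribution $\sigma$ is symmetric about $0$.
    \item[(T2)] The distribution $\hs$ is symmetric about $0$, maps an open interval $I$ onto $(0,1)$, and is differentiable on $I$ with $\hs'>0$.
    \item[(T3)] The function $f:\R\to\R$ vanishes on $(-\infty,0]$ and is absolutely continuous on bounded intervals.
    \item[(T4)] There is $M<\infty$ such that, for each $z\in I$, almost surely $f'(z+\epsilon)$ exists and $|f'(z+\epsilon)|\le M$.
    \item[(T5)] For each $z\in I$, we have $\E f(z+\epsilon)=\hs(z)$.
\end{enumerate}
\end{definition}

By (T2), the interval $I$ is the interior of the support of $\hs$, we have $I=-I$ and $\hs(-z)=1-\hs(z)$, and the inverse $\hs^{-1}:(0,1)\to I$ is differentiable.

\begin{remark}[The hypotheses of the source]
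\label{rem:hyp}
Conditions (T1)--(T3) and (T5) come from Definition~3.8 of the source, with the conventions on $\hs^{-1}$ from its Appendix~C. In place of (T4), the source asks for a set $A\subseteq[0,\infty)$ on which $f'$ exists and both $f$ and $f'$ are bounded, such that $\sigma(A+z)=1$ for all $z\in I$.

As printed, this cannot hold: for $z>0$ the set $A+z$ lies in $(0,\infty)$, which has mass at most $1/2$. There are two natural corrections that fit the examples of the source, and each implies (T4). One is to allow $A\subseteq\R$; then $\sigma(A-z)=1$ says that $z+\epsilon\in A$ almost surely. The other is to require $|z+\epsilon|\in A$ almost surely; this suffices because $f'=0$ on $(-\infty,0)$. Theorem~\ref{thm:easy} therefore contains the theorem of the source under either reading. It needs no upper bound on $|f|$.
\end{remark}

\begin{theorem}[{\citealp[Theorem~3.9]{esg}}]
\label{thm:easy}
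Let $(f,\hs,\sigma)$ be a good tuple, and let $\epsilon_1,\dots,\epsilon_d$ be independent with law $\sigma$. For $x\in(0,1)^d$, put
\[
    e_i:=\hs^{-1}(x_i),\qquad
    Z_i:=e_i+\epsilon_i,\qquad
    K:=[\mathbf 1_{Z_i\ge0}]_{i=1}^d,\qquad
    W:=\prod_{i=1}^d f(|Z_i|).
\]
Then $V:=Q(K)\,W$ is a single-queried gradientable stochastic evaluation function, and $G:=Q(K)\,\nabla_xW$ is a single-queried stochastic gradient function.\footnote{Set $f'$ and $\nabla_xW$ to zero where they do not exist. Since $f$ is continuous, they are then measurable.}
\end{theorem}

\begin{proof}
Both $V$ and $G$ are single-queried by their form.

\medskip\noindent
\emph{Step 1: one factor.} We show that
\begin{equation}
\label{eq:scalar}
    \E f'(z+\epsilon)=\hs'(z)\qquad\text{for every }z\in I.
\end{equation}
For $h>0$ with $z+h\in I$, absolute continuity gives
\[
    D_h:=\frac{f(z+h+\epsilon)-f(z+\epsilon)}{h}=\int_0^1 f'(z+th+\epsilon)\,dt .
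\]
For each $t$, the integrand lies in $[-M,M]$ almost surely, so $|D_h|\le M$ almost surely by Fubini's theorem. Along $h=1/n\to0$, we have $D_h\to f'(z+\epsilon)$ almost surely by (T4), and $\E D_h\to\hs'(z)$ by (T5). Bounded convergence gives \eqref{eq:scalar}.

\medskip\noindent
\emph{Step 2: one product.} For $y\in\{0,1\}^d$, write $s_i:=2y_i-1$, and compare
\[
    W_y:=\prod_{i=1}^d f(s_iZ_i)
    \qquad\text{with}\qquad
    P_x(y)=\prod_{i=1}^d\hs(s_ie_i).
\]
Here $s_iZ_i=s_ie_i+s_i\epsilon_i$, where $s_ie_i\in I$ and the $s_i\epsilon_i$ are independent with law $\sigma$. By (T4), at a given $x$, almost surely every $W_y$ is differentiable. A product of independent integrable variables is integrable, and their means multiply. Hence (T5) gives $\E W_y=P_x(y)$. With $e_j':=de_j/dx_j$, the product rule and \eqref{eq:scalar} likewise give
\[
    \E\,\partial_{x_j}W_y
    =\E\Big[s_je_j'\,f'(s_jZ_j)\prod_{i\ne j}f(s_iZ_i)\Big]
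    =s_je_j'\,\hs'(s_je_j)\prod_{i\ne j}\hs(s_ie_i)
    =\partial_{x_j}P_x(y).
\]

\medskip\noindent
\emph{Step 3: the sum.} If $y=K$, then $W_y=W$. If $y\ne K$, then $s_iZ_i\le0$ for some $i$, and $W_y=0$. Thus, for all $x$ and $\omega$,
\[
    V=\sum_{y\in\{0,1\}^d}Q(y)\,W_y .
\]
By Step~2, $\nabla_xV$ exists almost surely, $\E V=v$, and $\E\nabla_xV=\nabla_xv$.

It remains to identify $G$. Let $k$ be the value of the key at the given $x$. At a point $t\le0$ where $f$ is differentiable, $f(t)=f'(t)=0$, because $f$ vanishes to the left of $t$. So almost surely $\nabla_xW_y=0$ for all $y\ne k$, and $\nabla_xV=Q(k)\nabla_xW_k$ for every $Q$. The case $Q\equiv1$ reads $\nabla_xW=\nabla_xW_k$. Therefore $G=\nabla_xV$ almost surely, and $\E G=\nabla_xv$.
\end{proof}

The proof allows a score to sit on the threshold with positive probability, since it never assumes that the key is locally constant. Differentiating $f(|t|)=f(t)+f(-t)$ also recovers the formula that the source attaches to the theorem: almost surely,
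\[
    \partial_{x_i}f(|Z_i|)=\frac{\operatorname{sgn}(Z_i)\,f'(|Z_i|)}{\hs'(e_i)},
    \qquad \operatorname{sgn}(0):=0 .
\]

\subsection{Examples}
\label{sec:examples}

The following variations on the Long Jump and Spike tuples of the source are not needed for the proof. They show what Step~1 has to handle. In each, $d=1$, $Q(y)=y$, and $I=(-\frac12,\frac12)$, so the true gradient is $1$. The computations are in Appendix~\ref{app:deferred}.

First, one cannot rely on continuity of $f'$.

\begin{example}[Rough Long Jump]
\label{ex:rough}
Let $\sigma=\mathrm{Unif}(\{-1,1\})$, let $\hs(0)=\frac12$, and let
\[
    \hs(z)=\tfrac12+z+\tfrac1{10}z^2\sin(\pi/z)\quad\text{for }0<|z|\le\tfrac12,
    \qquad
    f(t)=2\hs(t-1).
\]
This tuple is good and $f$ is bounded. With probability $1/2$, the derivative of $V$ in the encoded variable $e$ is discontinuous at $e=0$.
\end{example}

Next, absolute continuity cannot be weakened to continuity.

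\begin{example}[Cantor Spike]
\label{ex:cantor}
Let $\sigma=\mathrm{Unif}([-\frac12,\frac12])$, and let $c$ be the Cantor function. Put $f(t)=2c(1-|2t-1|)$ on $[0,1]$ and $f=0$ elsewhere, and let $\hs(z)=\int_0^{z+1/2}f(t)\,dt$. Every condition holds except absolute continuity, and $G=0$ almost surely.
\end{example}

Finally, the bound in (T4) cannot simply be omitted.

\begin{example}[Steep Jumps]
\label{ex:steep}
For $n\ge1$, let $\sigma$ put mass $p_n=1/(2n(n+1))$ on each of $\pm2n$, and put
\[
    f(2n+z)=1+\frac1{p_n}\int_0^z|t|(1-|t|)^{n-1}\,dt\qquad\text{for }|z|\le\tfrac12 .
\]
Set $f=0$ on $(-\infty,0]$, interpolate linearly across the remaining gaps, and let $\hs=\mathrm{Unif}(I)$. Every condition holds except the bound by $M$, and $G=0$ almost surely at $x=\frac12$.
\end{example}

\section{Conclusion}

ESG is the multilinear extension with each Bernoulli probability replaced by a random weight. The weights of different coordinates are independent, and each has the correct mean and the correct mean derivative. This makes the value and the gradient unbiased. At most one term of the sum is nonzero, and almost surely the same is true after differentiation, so one query is enough.

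\appendix
\part*{Appendix}

\section{Deferred Proofs from Section~\ref{sec:examples}}
\label{app:deferred}

\paragraph{Example~\ref{ex:rough}.}
The function $\hs-\frac12$ is odd and takes the values $\pm\frac12$ at $\pm\frac12$. We have $\hs'(0)=1$, and elsewhere on $I$,
\[
    \hs'(z)=1+\tfrac1{10}\big(2z\sin(\pi/z)-\pi\cos(\pi/z)\big)\in[\tfrac12,\tfrac32].
\]
So (T1)--(T4) hold with $M=3$. For $z\in I$, we have $\E f(z+\epsilon)=\hs(z)+\hs(z-2)=\hs(z)$. On the event $\epsilon=1$, we have $V=2\hs(e)$, and $\hs'$ has no limit at $0$.

\paragraph{Example~\ref{ex:cantor}.}
The function $f$ is continuous, symmetric about $\frac12$, and positive on $(0,1)$, and $\int f=2\int_0^1c=1$. This gives (T2). For $z\in I$, we have $\E f(z+\epsilon)=\int_{z-1/2}^{z+1/2}f=\hs(z)$. Since $f'=0$ almost everywhere and $\sigma$ has a density, (T4) holds with $M=0$, and $G=0$ almost surely.

\paragraph{Example~\ref{ex:steep}.}
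The function $f$ is Lipschitz on bounded intervals, and is differentiable at $z\pm2n$ for every $z\in I$ and $n\ge1$. We have $\sum_np_n=\frac12$, and $\sum_n|t|(1-|t|)^{n-1}=1$ for $0<|t|\le\frac12$. Summing this nonnegative series under the integral gives $\E f(z+\epsilon)=\frac12+z$. At $x=\frac12$ the score is one of the points $\pm2n$, and $f'$ vanishes at all of them.

\section{Comparison between the Two Proofs}
\label{app:comparison}

The proof in the source passes through five auxiliary statements: a characterization of evaluation functions (Proposition~3.3), a passage from evaluations to gradients (Corollary~3.5), a change of variables (Corollary~D.1), a criterion for being gradientable (Lemma~D.2), and a multivariate interchange lemma (Lemma~D.3). It then checks absolute continuity, almost sure differentiability, and domination for a $d$-fold product, using the bound on $f$ for the last of these.

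Our proof uses none of the five statements, and it needs neither absolute continuity nor domination of any product. It uses the fundamental theorem of calculus, Fubini's theorem, and bounded convergence only in Step~1, for a scalar difference quotient that involves neither $Q$ nor $d$.

It also avoids two steps of the source that need further justification.
\begin{enumerate}
    \item Lemma~D.2 asks for a bound on the gradient along a whole sample path, wherever the gradient exists. The definition of a good tuple supplies a bound at each parameter outside a null set that depends on the parameter. Step~1 works from the latter bound directly.
    \item The proof of Lemma~D.3 replaces the limit of the gradients at nearby points by the gradient at the limit point. This requires a continuity that is not assumed, and that fails in Example~\ref{ex:rough}. Step~1 takes the limit of difference quotients, which exists by the definition of the derivative.
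\end{enumerate}
Neither point affects the truth of the theorem.

\end{document}
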